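\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}

\newcommand{\mH}{\mathcal H}
\newcommand{\mT}{\mathcal T}
\newcommand{\mO}{\mathcal O}
\newcommand{\mI}{\mathcal I}
\newcommand{\mN}{\mathcal N}
\newcommand{\bR}{\mathbb R}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bx}{\mathbf x}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\ep}{\epsilon}
\newcommand{\pa}{\partial}
\newcommand{\f}{\varphi}

\title{Control time for the wave equation on quantum graphs\\ with controls rougher than the targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}

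We consider the wave equation on a finite metric graph, with a potential continuous on each edge, driven by $L^2(0,T)$ Dirichlet controls and $H^1(0,T)'$ Neumann controls. Let $\mT(s)$ be the minimal time in which these controls reach all states having $s$ derivatives more than the natural state space. Assuming that zero is not an eigenvalue and that the system is exactly controllable in some time, we prove that $\mT$ is constant on $[0,1)$ and on $[1,3/2]$. The two constants agree if the edge lengths are rationally independent. Both thresholds are sharp. On an equilateral star, $\mT$ can jump at $s=1$. For a family of three-edge stars with rationally independent lengths, we find all functions that arise as $\mT$ when the potential varies: beyond $3/2$, the only restrictions are monotonicity and the lower bound given by the density of the spectrum.

\section{Introduction}

An exact controllability theorem for the wave equation names a class of controls, a class of targets and a time. This paper studies how the time depends on the two classes, for the equation $u_{tt}-u_{xx}+q(x)u=0$ on a metric graph with Kirchhoff--Neumann conditions. For background on control of networks, see the monographs \cite{AI,DZ}.

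Avdonin and Zhao constructed controls on trees \cite{AZ}, and then on general graphs \cite{AZ2}, by splitting the graph into directed paths. They reach all states of finite energy with $H^1$ Dirichlet and $L^2$ Neumann controls, in any time greater than a number $2T_*$ read off from the paths. Avdonin and Edward \cite{AE} took one derivative away from both the controls and the targets, and obtained the same time. Ammari, Duca, Joly and Le Balc'h \cite{ADJL} gave a geometric criterion for exact controllability by distributed controls, and raised the question of the optimal time. Simultaneous changes of regularity of controls and states are also the subject of \cite{EZ,P}.

The rough controls of \cite{AE} suggest a different question. If the controls are made rougher while the targets stay the same, how much time can be saved? Let $\mT(s)$ be the minimal time when the gap is $s$ derivatives. The theorem of \cite{AE} says that $\mT(0)\le 2T_*$, and $\mT(1)$ is the time that the controls of \cite{AE} need to reach the states of finite energy. Controllability with a loss of derivatives is known for networks with too few controls \cite{DZ} and for strings with rough density \cite{FZ}, where the estimate without loss can fail for all times. Here the estimate without loss holds for large times. For a class of one-dimensional hyperbolic systems, Hu and Olive \cite{HO} proved that the minimal time of exact controllability does not depend on lower order terms, while the minimal time of null controllability can depend on them (see \cite{HO2}). We know of no earlier description of the function $\mT(s)$.

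We answer the question as follows, assuming as in \cite{AE} that $q$ is continuous on each edge and that zero is not an eigenvalue. For every graph and every placement of controls with $\mT(0)<\infty$, no time is saved for $s<1$. If the edge lengths are rationally independent, no time is saved for $s\le 3/2$. For arbitrary lengths, $\mT$ is constant on $[1,3/2]$, and its value there depends on $q$ only through the integrals of $q$ over the edges (Theorem \ref{lower}). For all $s$ one has $\mT(s)\ge 2L/m$, where $L$ is the total length and $m$ the number of controls; this last bound is of a classical type \cite{La,AI}.

Two families of examples show that these bounds cannot be improved. On the star with three unit edges, a potential can bring the time down from $2T_*=4$ to $2L/m=3$ exactly at $s=1$ (Theorem \ref{jump}). On certain stars with three rationally independent edges, \emph{every} nonincreasing function that equals $2T_*$ on $[0,3/2]$ and is at least $2L/m$ is the function $\mT$ of some potential (Theorem \ref{profile}). In particular the time can decrease continuously and strictly with each further fraction of a derivative.

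Section \ref{pre} sets up the control problem and reduces it to wave packets. The lower bounds and the jump at $s=1$ are proved in Section \ref{low}. In Section \ref{star} we reduce the problem on a star to a convolution inequality and construct the potentials.

\section{The control problem}\label{pre}

\subsection{Preliminaries}

Let $\Omega$ be a finite connected metric graph with vertices $v_i$ and edges $e_j$, $j\in J$, of lengths $l_j$, and put $L=\sum l_j$. Let $\Gamma$ be the set of vertices of degree one. We write $w_j$ for the restriction of $w$ to $e_j$, and $\pa w_j(v_i)$ for its derivative in the direction away from $v_i$. The potential $q$ is real and continuous on each closed edge, and $Q_j=\int_{e_j}q$.

Let $A=-d^2/dx^2+q$ in $\mH=L^2(\Omega)$, with Dirichlet conditions on $\Gamma$, and with continuity and $\sum_j\pa w_j(v_i)=0$ at the other vertices. \emph{Throughout the paper, $0$ is not an eigenvalue of $A$.} Let $\om_n^2$ and $\f_n$ be the eigenvalues and real orthonormal eigenfunctions, with $\om_n>0$ except for finitely many imaginary $\om_n$. It is well known (see e.g.\ \cite{BK}) that
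\begin{equation}\label{weyl}
\om_n=\pi n/L+O(1),\qquad |\f_n|\le C,\qquad |\f_n'|\le C|\om_n|.
\end{equation}
The first relation implies Bessel's inequality $\|\sum c_ne^{i\om_nt}\|^2_{L^2(\mI)}\le C\sum|c_n|^2$ on bounded intervals $\mI$. Let $\mH^s$ be the space with norm $\|y\|_s^2=\sum|\om_n|^{2s}|(y,\f_n)|^2$. We use $\hat\psi(k)=\int\psi(t)e^{-ikt}dt$, and $*$ denotes convolution in $t$.

An \textbf{active set} consists of interior vertices $v_i$, $i\in I^*$, and edges $e_j$, $j\in J^*$, each with a marked endpoint $v_{\iota(j)}$. Put $m=|I^*|+|J^*|$. The control system of \cite{AE} is
$$u_{tt}-u_{xx}+qu=0,\qquad u|_{t=0}=u_t|_{t=0}=0,$$
with the vertex conditions of $A$ changed in two ways. For $j\in J^*$, the value $u_j(v_{\iota(j)},t)$ is replaced by $u_j(v_{\iota(j)},t)-f_j(t)$ in the continuity or Dirichlet condition. For $i\in I^*$, one requires $\sum_j\pa u_j(v_i,t)=\tilde f_i(t)$. The controls are $f_j\in L^2(0,T)$ and $\tilde f_i\in H^1(0,T)'$.

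By a \textbf{solution} we mean a function $w\in C(\bR;\mH^1)\cap C^1(\bR;\mH)$ with $w_{tt}+Aw=0$. Its observation is
$$\mO w(t)=\big(w(v_i,t),\ w_t(v_i,t),\ \pa w_j(v_{\iota(j)},t)\big)_{i\in I^*,\,j\in J^*}.$$
For $w_{tt}+Aw=p$, a bounded closed interval $\mI$ and $t_0\in\mI$, one has the standard estimate
\begin{equation}\label{wp}
\sup_{\mI}\big(\|w\|_1+\|w_t\|_0\big)+\|\mO w\|_{L^2(\mI)}\le C\big(\|w(t_0)\|_1+\|w_t(t_0)\|_0+\|p\|_{L^2(\Omega\times\mI)}\big).
\end{equation}
The final state $(u(T),u_t(T))\in\mH\times\mH^{-1}$ is defined by requiring, for all solutions $w$,
\begin{equation}\label{weak}
\langle u_t(T),w(T)\rangle-\langle u(T),w_t(T)\rangle=\sum_{j\in J^*}\int_0^Tf_j\,\pa w_j(v_{\iota(j)},t)\,dt-\sum_{i\in I^*}\langle\tilde f_i,w(v_i,\cdot)\rangle .
\end{equation}

\begin{definition}
For $s\ge0$, $\mT(s)$ is the infimum of the times $T$ for which every element of $\mH^s\times\mH^{s-1}$ is a final state.
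\end{definition}

Clearly $\mT$ is nonincreasing. Write a solution as $w=\sum c_\om\om^{-1}e^{i\om t}\f_\om$, where $\om$ runs over the $\pm\om_n$ with multiplicity, and put $E_s(w)^2=\sum|\om|^{-2s}|c_\om|^2$. For each fixed $t$, the norm $E_s(w)$ is equivalent to $\|w(t)\|_{1-s}+\|w_t(t)\|_{-s}$. By \eqref{weak} and duality \cite{DR}, $\mT(s)$ is the infimum of the lengths of the intervals $\mI$ for which
\begin{equation}\label{obs}
E_s(w)\le C\|\mO w\|_{L^2(\mI)}\quad\text{for all solutions } w .
\end{equation}

We recall the main result of \cite{AE}. Orient $\Omega$ without directed cycles. The \textbf{single-track} (ST) active set consists of the interior sources, the edges leaving boundary vertices, and all but one of the edges leaving each interior vertex; edges are marked at their initial points. The controls are then the starting points of a decomposition of $\Omega$ into directed paths. Detaching each path at its last vertex gives a forest, and $T_*$ is the greatest length of a directed path in it. Theorem 3 of \cite{AE} states that
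\begin{equation}\label{AE}
\mT(0)\le 2T_*\quad\text{for every ST active set.}
\end{equation}
In \cite{AE} the velocity is taken modulo Dirac masses at the active vertices. This makes no difference, since by \eqref{weak} those masses are produced by the controls $\delta_T\in H^1(0,T)'$. We use \eqref{AE} only for stars with three edges.

\subsection{Vertex relations}

Consider each edge with both of its directions. For a directed edge $e$, let $\bar e$ be its reverse, measure $x$ from the initial vertex of $e$, and put $a_e=w_t-w_x$. Then $w_t+w_x=a_{\bar e}(l_e-x,t)$, and
\begin{equation}\label{char}
(\pa_t+\pa_x)a_e=-qw .
\end{equation}
At a vertex $v$, the outgoing amplitudes are $w_t-\pa w_j$ and the incoming ones are $w_t+\pa w_j$. If $v\in\Gamma$ then $w_t(v,t)=0$. Otherwise $w_t(v,t)$ is the mean of the incoming amplitudes, and also of the outgoing ones. Hence there are a constant orthogonal matrix $S$ and a constant matrix $P$ such that
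\begin{equation}\label{vert}
\ba(t):=\big(a_e(0,t)\big)_e=S\big(a_e(l_e,t)\big)_e,\qquad \mO w(t)=\big((w(v_i,t))_{i\in I^*},\,P\ba(t)\big).
\end{equation}
A nonzero Dirichlet datum at a boundary vertex adds twice its time derivative to the amplitude leaving that vertex. Integrating \eqref{char} then shows that the bound for $\mO w$ in \eqref{wp} persists, with the $H^1$ norm of the datum added on the right.

For $z\in\mathbb C$ and a function $X$ with values in $\mathbb C^{2|J|}$, define
$$(U_zX)(t)=S\big(e^{zQ_e}X_e(t-l_e)\big)_e .$$
The \textbf{state} of $X$ at time $t_0$ is the collection of values $X_e(t)$, $t_0-l_e\le t<t_0$. Solving step by step, forwards and backwards, we see that each state extends uniquely to a function with $X=U_zX$. If $z$ is imaginary, the $L^2$ norm of the state does not depend on $t_0$.

\subsection{Wave packets}

A \textbf{packet} of frequency $\la$, where $\la$ is large, is a solution
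$$w=\sum_{|\om_n-\la|\le\la^{1/10}}c_n\om_n^{-1}e^{i\om_nt}\f_n,\qquad\sum|c_n|^2=1 .$$
Estimates for packets refer to $\la\to\infty$ and are uniform in the $c_n$. The next lemma is a version, with loss of derivatives, of the packet criterion of \cite{RTTT}. Its second step follows Haraux \cite{H}.

\begin{lemma}\label{packet}
Suppose $\mT(0)<\infty$. If $\|\mO w\|_{L^2(0,T)}\ge c\la^{-s}$, with $c>0$, for all packets of sufficiently large frequency $\la$, then $\mT(s)\le T$.
\end{lemma}

\noindent Proof: Fix $\ep>0$. It suffices to prove \eqref{obs} on $(-2\ep,T+2\ep)$ for finite sums $w$. By conjugation, the hypothesis also holds for negative frequencies.

Suppose first that all frequencies of $w$ satisfy $|\om|\ge\Lambda$, with $\Lambda$ large. Take $0\ne\psi\in C_0^\infty(-\ep,\ep)$. The solution $w_\la=(e^{i\la t}\psi)*w$ has coefficients $\hat\psi(\om-\la)c_\om$. Let $w_\la'$ be its part with $|\om-\la|\le|\la|^{1/10}$, and let $w_\la''=w_\la-w_\la'$. The hypothesis and \eqref{wp} give
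$$(1+|\la|)^{-2s}E_0(w_\la')^2\le C\|\mO w_\la\|^2_{L^2(0,T)}+CE_0(w_\la'')^2 .$$
Integrate over $\la\in\bR$. Plancherel's theorem in $\la$ and the rapid decay of $\hat\psi$ yield
$$E_s(w)^2\le C\|\mO w\|^2_{L^2(-\ep,T+\ep)}+CE_{s+1}(w)^2,$$
with $C$ independent of $\Lambda$. Since $E_{s+1}(w)\le E_s(w)/\Lambda$, we can fix $\Lambda$ so that the last term is absorbed.

In general write $w=w^-+w^+$, where $w^-$ contains the frequencies with $|\om|<\Lambda$. For $\zeta\in C_0^\infty(-\ep,\ep)$, any finitely many values of $\hat\zeta$ can be prescribed. Choose $\zeta$ with $\hat\zeta(\om)=1$ at the frequencies with $|\om|<\Lambda$. As $\hat\zeta$ tends to zero at infinity, a small perturbation makes $|1-\hat\zeta(\om)|$ bounded below at all other frequencies. The first step, applied to $w-\zeta*w$, gives
$$E_s(w^+)\le C\|\mO w\|_{L^2(-2\ep,T+2\ep)}.$$
Since $w^-=\zeta*w-\zeta*w^+$ and $E_0(\zeta*w^+)\le CE_s(w^+)$, the same bound holds for $\|\mO w^-\|_{L^2(0,T)}$. This is a norm on the finite dimensional space of all $w^-$, because $\mO w^-$ is analytic in $t$ and $\mT(0)<\infty$. $\Box$

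\begin{lemma}\label{twist}
For packets, with $z=i/(2\la)$, one has $\ba-U_z\ba=o(1/\la)$ in $L^2$ on every bounded interval.
\end{lemma}

\noindent Proof: Consider one mode $w=\om^{-1}e^{i\om t}\f_\om$. By \eqref{weyl} and \eqref{char}, $\ba$ is bounded and $a_e(x,t)=\ba_e(t-x)+O(1/\om)$. Also $2i\om w=a_e(x,t)+a_{\bar e}(l_e-x,t)$. Using \eqref{char} again,
$$a_e(l_e,t)=\ba_e(t-l_e)-\frac1{2i\om}\int_0^{l_e}q(x)\big(\ba_e(t-l_e)+\ba_{\bar e}(t-2l_e+2x)\big)\,dx+O(\om^{-2}).$$
By the Riemann--Lebesgue lemma, this equals $e^{zQ_e}\ba_e(t-l_e)+o(1/\la)$ when $|\om-\la|\le\la^{1/10}$. The error is a constant multiple of $e^{i\om t}$. Now use \eqref{vert} and sum over the modes by Bessel's inequality. $\Box$

\section{Lower bounds for the control time}\label{low}

\subsection{Pulse trains}

Let $G\subset\bR$ be the additive group generated by the edge lengths. A function on $G$ is \textbf{locally finite} if its support has finitely many points in each bounded interval.

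\begin{definition}
A \textbf{train} is a nonzero locally finite function $X:G\to\mathbb C^{2|J|}$ with $X=U_0X$. A \textbf{companion} of $X$ is a locally finite function $Y$ with
\begin{equation}\label{comp}
Y(g)=S\big(Y_e(g-l_e)+Q_eX_e(g-l_e)\big)_e,\qquad g\in G;
\end{equation}
equivalently, $X+zY=U_z(X+zY)$ modulo $z^2$. We call $X$ \textbf{silent} on an open interval $\mI$ if $PX=0$ on $G\cap\mI$, and likewise $Y$.

Let $\tau_0$ be the supremum of the lengths of the intervals on which some train is silent. Let $\tau_1$ be the supremum of the lengths of the intervals on which some train and one of its companions are both silent.
\end{definition}

Thus $\tau_0$ does not depend on $q$, and $\tau_1$ depends on $q$ only through the numbers $Q_j$.

\begin{thm}\label{lower}
Consider any graph and any active set with $\mT(0)<\infty$.

A) $\mT(s)=\tau_0$ for $0\le s<1$, and $\mT(s)=\tau_1$ for $1\le s\le 3/2$.

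B) Suppose that every integer relation $\sum n_jl_j=0$ implies $\sum n_jQ_j=0$. (This holds if the $l_j$ are rationally independent, or if all $Q_j$ vanish.) Then $\mT(s)=\mT(0)$ for $0\le s\le3/2$.

C) $\mT(s)\ge 2L/m$ for all $s\ge0$.
\end{thm}

Part A follows from two propositions. The first shows where the exponent $3/2$ comes from.

\begin{prop}\label{p1}
$\mT(s)\ge\tau_0$ for $s<1$, and $\mT(3/2)\ge\tau_1$.
\end{prop}

\noindent Proof: Let the train $X$ be silent on an interval of length greater than $T$. Choose $\mI=[t_0,t_0+T]$ inside that interval, with $2t_0\notin G$. For small $\ep$ and $\Phi\in C_0^\infty(-\ep,\ep)$, put
$$F_e(x,t)=\frac12\sum_{g\in G}X_e(g)\Phi(t-g-x),\qquad w^0(x,t)=F_e(x,t)+F_{\bar e}(l_e-x,t)\ \text{ on } e .$$
Since $X=U_0X$, the function $w^0$ satisfies the vertex conditions and the wave equation with zero potential. Since $X$ is silent, $\mO w^0=0$ on $\mI$. At time $t_0$ there are finitely many pulses. As $2t_0\notin G$, for small $\ep$ they lie inside the edges and have disjoint supports. Hence $\|w^0(t_0)\|_0=c\|\Phi\|$ with $c>0$, where $\|\Phi\|$ is the $L^2$ norm. Below we take $\Phi_n=\psi(t)e^{int}$ with a fixed $\psi\neq0$, and mark the corresponding functions with the index $n$.

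Let $s<1$, and let $w$ be the solution with the Cauchy data of $w^0$ at $t_0$. Applying \eqref{wp} to $w-w^0$ gives $\|\mO w\|_{L^2(\mI)}\le C\|\Phi\|$. If \eqref{obs} held, the functions $w_n^0(t_0)$ would be bounded in $\mH^{1-s}$, and so precompact in $\mH$. But they tend weakly to zero and have constant positive norm. This proves the first claim.

Now suppose that a companion $Y$ is silent on the same interval, and put
$$r_e(x,t)=-\frac12\sum_{g\in G}\Big(Y_e(g)+X_e(g)\int_0^xq\Big)\Phi(t-g-x).$$
Then $(\pa_t+\pa_x)r_e=-qF_e$. By \eqref{comp}, the $r_e$ satisfy the first relation in \eqref{vert}, and $P(r_e(0,t))_e=0$ on $\mI$. Let $w=w^0+y$ be the solution for which, at $t=t_0$, $y$ vanishes at all vertices and on each edge
$$y_t-y_x=r_e(x,t_0)+k,\qquad y_t+y_x=r_{\bar e}(l_e-x,t_0)-k .$$
The constant $k$ is determined, edge by edge, by $\int y_x\,dx=0$, and $|k|\le C\|\Phi\|$. The solution $w$ depends linearly on $\Phi$. Since $y_{tt}+Ay=-qw^0$, estimate \eqref{wp} gives $|y|\le C\|\Phi\|$ on $\Omega\times\mI$.

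The remainders $R_e=y_t-y_x-r_e$ satisfy the first relation in \eqref{vert}, are bounded by $C\|\Phi\|$ at $t_0$, and solve
$$(\pa_t+\pa_x)R_e=-q(x)\big(F_{\bar e}(l_e-x,t)+y\big).$$
On a line $t-x=\text{const}$, the function $F_{\bar e}(l_e-x,t)$ is a finite combination of terms $\Phi(2x+\text{const})$. So the integral of the right side along a segment of this line is at most $C\|\Phi\|$. A characteristic traced back from $\mI$ to $t_0$ meets a bounded number of vertices. Therefore $|R_e|\le C\|\Phi\|$ for $t\in\mI$, and
$$\|\mO w\|_{L^\infty(\mI)}\le C\|\Phi\| .$$
Apply this to finite sums $\Phi=\sum c_n\Phi_n$ with coefficients in $\mathbb Q+i\mathbb Q$, for which $\|\Phi\|^2\le C\sum|c_n|^2$. We get $\sum_n|\mO w_n(t)|^2\le C$ for almost every $t\in\mI$, so
\begin{equation}\label{HS}
\sum_{n\ge1}\|\mO w_n\|^2_{L^2(\mI)}<\infty .
\end{equation}

On the other hand, $y_n(t_0)\to0$ in $\mH$ by the Riemann--Lebesgue lemma. So $\|w_n(t_0)\|_0\ge c$ for large $n$, while $\|w_n(t_0)\|_1\le Cn$. By interpolation,
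$$\|w_n(t_0)\|_{-1/2}^2\ge\|w_n(t_0)\|_0^3\,\big/\,\|w_n(t_0)\|_1\ge c/n .$$
Since $\sum1/n$ diverges, \eqref{HS} shows that \eqref{obs} fails for $s=3/2$. $\Box$

\subsection{From packets to trains}

The converse requires extracting finitely many pulses from a poorly observed packet. The count in Step 2 below, which compares the volume of a box with its boundary, is modelled on the argument of Delyon and Souillard \cite{DS} for difference operators.

\begin{prop}\label{p2}
If $\mT(0)<\infty$, then $\mT(0)\le\tau_0$ and $\mT(1)\le\tau_1$.
\end{prop}

\noindent Proof: Let $s\in\{0,1\}$, $0<T<T'<\mT(s)$ and $T''>\mT(0)$. We show that $\tau_s\ge T$.

\emph{Step 1: functions on $G$.} By Lemma \ref{packet} there are packets $w_n$, of frequencies $\la_n\to\infty$, with $\|\mO w_n\|_{L^2(0,T')}=o(\la_n^{-s})$. By the choice of $T''$, the norms $\|\mO w_n\|_{L^2(0,T'')}$ are bounded below. The components $w_n(v_i,\cdot)$ contribute only $O(1/\la_n)$ to them.

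Put $z_n=i/(2\la_n)$. Let $\bb_n=U_{z_n}\bb_n$ have the same state at time $0$ as the amplitude vector of $w_n$. The $\bb_n$ are bounded in $L^2$ on unit intervals, uniformly in $n$ and in the interval. By Lemma \ref{twist}, $\bb_n$ differs from that amplitude vector by $o(1/\la_n)$ in $L^2(0,T'')$. So there are positive $\ep_n=o(\la_n^{-s})$ such that, for large $n$,
$$\|P\bb_n\|_{L^2(0,T')}\le\ep_n,\qquad\|P\bb_n\|_{L^2(T',T'')}\ge c>0 .$$
Fix positive summable weights $\nu_g$, $g\in G$. The function
$$W_n(t)=\sum_{g\in G}\nu_g\Big(|\bb_n(t+g)|^2+\ep_n^{-2}|P\bb_n(t+g)|^2\,1_{(0,T')}(t+g)\Big)$$
has integral over $(T',T'')$ bounded independently of $n$. Hence there are $t_n\in(T',T'')$ with $W_n(t_n)<C|P\bb_n(t_n)|^2$. Define
$$Z_n(g)=\bb_n(t_n+g)/|P\bb_n(t_n)|,\qquad g\in G .$$
Then $Z_n=U_{z_n}Z_n$ and $|Z_n(g)|^2\le C/\nu_g$. Along a subsequence, $t_n\to t_*\ge T'$ and $Z_n\to Z$ pointwise. We have $|PZ(0)|=1$, and
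\begin{equation}\label{small}
PZ_n(g)=O(\ep_n)\quad\text{for each fixed } g\in G\cap(-t_*,T'-t_*).
\end{equation}

\emph{Step 2: truncation.} Put $\delta=T'-T$ and $\mI=(\delta-t_*,T'-t_*)$, an interval of length $T$. We claim that, along a subsequence, there are functions $X_n=U_{z_n}X_n$ on $G$ with the following properties. Their states $\bx_n$ at time $-t_*$ are supported in a fixed finite set and converge to some $\bx\ne0$. Moreover $PX_n(g)=O(\ep_n)$ for each $g\in G\cap\mI$.

If $G$ is cyclic, take $X_n=Z_n$. Otherwise $G\cong\mathbb Z^r$ with $r\ge2$. Let $\|g\|$ be the maximum norm in a fixed basis, and for a large integer $N$ put
$$B=\{g\in G:\ 0\le g\le\delta,\ \|g\|\le N\}.$$
The $(N+1)^r$ elements with coordinates in $[0,N]$ lie in an interval of length $CN$. So some interval of length $\delta$ contains at least $cN^{r-1}$ of them. Subtracting the smallest gives $|B|\ge cN^{r-1}$. For $\mathbf c\in\mathbb C^B$, put $Z^{\mathbf c}(g)=\sum_{\beta\in B}c_\beta Z(g-\beta)$, and define $Z_n^{\mathbf c}$ in the same way.

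Let $g_0=\inf\{g>-t_*:PZ(g)\ne0\}$. By \eqref{small}, $T'-t_*\le g_0\le0$. Choose $g_*\in G\cap[g_0,0]$ with $PZ(g_*)\ne0$ and with $g_*-g_0$ smaller than all gaps between points of $B$. Let $\mathbf c\neq0$, and let $\beta_0$ be the least $\beta$ with $c_\beta\neq0$. For $\beta>\beta_0$ the point $g_*+\beta_0-\beta$ lies in $(-t_*,g_0)$, where $PZ$ vanishes. Therefore
\begin{equation}\label{lead}
PZ^{\mathbf c}(g_*+\beta_0)=c_{\beta_0}PZ(g_*)\ne0 .
\end{equation}

Let $\Sigma=G\cap[-t_*-L,\delta]$ and $R=2\max\|l_j\|$. Once $r-1$ coordinates of a point of $\Sigma$ are fixed, the last one has a bounded number of possible values. So $\Sigma$ has at most $CN^{r-1}$ points with $\|g-g_*\|\le2N$. Hence, for some $M\ge N$, the shell
$$\{g\in\Sigma:\ M<\|g-g_*\|\le M+R\}$$
has at most $CN^{r-2}$ points. Fix $N$ so large that $|B|$ exceeds $2|J|$ times the size of this shell. Then for each $n$ there is a unit vector $\mathbf c_n$ such that $Z_n^{\mathbf c_n}$ vanishes on the shell. Along a subsequence, $\mathbf c_n\to\mathbf c\ne0$.

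Replace $Z_n^{\mathbf c_n}$ by zero where $\|g-g_*\|>M$. For $g\in[-t_*,\delta]$, the equation $X(g)=(U_{z_n}X)(g)$ involves only points of $\Sigma$ at mutual distances at most $R$. The truncation therefore either changes none of its terms or makes them all zero, and the equation remains true. Let $X_n=U_{z_n}X_n$ have the state of the truncated function at time $-t_*$. Then $X_n$ equals the truncated function on $[-t_*,\delta]$. The bound on $\mI$ follows from \eqref{small}. The states converge, and their limit is nonzero by \eqref{lead}, since $\|\beta_0\|\le M$ and $g_*+\beta_0\in[-t_*,\delta]$. This proves the claim.

\emph{Step 3: passing to the limit.} Consider the functions $X=U_zX$ whose state at time $-t_*$ is supported in the finite set of Step 2. They are all supported in one set having finitely many points in each bounded interval. So the values of $PX$ on $\mI$ are obtained from the state by a finite matrix $D(z)$, which is analytic in $z$. Step 2 gives $D(z_n)\bx_n=o(|z_n|^s)$. Hence $D(0)\bx=0$, and the train $X$ with state $\bx$ is silent on $\mI$.

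If $s=1$, we also get $D(0)\bx_n/z_n\to-D'(0)\bx$. The range of $D(0)$ is closed, so $D(0)\bx'+D'(0)\bx=0$ for some $\bx'$. Take the fixed point of $U_z$ with state $\bx+z\bx'$ and differentiate it at $z=0$. The result is a companion of $X$ that is silent on $\mI$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{lower}.} Part A follows from Propositions \ref{p1} and \ref{p2} and the monotonicity of $\mT$.

Under the hypothesis of part B there is a homomorphism $Q:G\to\bR$ with $Q(l_j)=Q_j$. For any train $X$, the function $Y(g)=Q(g)X(g)$ satisfies \eqref{comp}, and it is silent wherever $X$ is. So $\tau_1=\tau_0$.

For part C, let $mT<2L$, and choose $\ep>0$ with $m(T+2\ep)(1+\ep)<2L$. The solutions with real frequencies in $[-\Lambda,\Lambda]$ form a space of dimension $2L\Lambda/\pi+O(1)$. Multiply each of the $m$ traces $w(v_i,\cdot)$, $\pa w_j(v_{\iota(j)},\cdot)$ by a function in $C_0^\infty(-\ep,T+\ep)$ equal to $1$ on $[0,T]$. Expand the products in Fourier series on $(-\ep,T+\ep)$. There are $m(T+2\ep)(1+\ep)\Lambda/\pi+O(1)$ coefficients whose frequency has modulus at most $(1+\ep)\Lambda$. For large $\Lambda$, they all vanish for some $w$ with $E_0(w)=1$. The Fourier transform of the cutoff decays rapidly, so the remaining coefficients give $\|\mO w\|_{L^2(0,T)}=O(\Lambda^{-\infty})$. Since $E_s(w)\ge\Lambda^{-s}$, \eqref{obs} fails. $\Box$

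\subsection{A jump at $s=1$}

Let $\Omega$ be the star with three edges of length $1$. Place one Dirichlet control at the boundary end of $e_1$, and another on $e_2$ at the center. This is the ST active set for which $e_1$ points to the center and $e_2,e_3$ point away from it. Here $2T_*=4$ and $2L/m=3$.

\begin{thm}\label{jump}
For this system, if $Q_2\neq Q_3$, then $\mT(s)=4$ for $0\le s<1$ and $\mT(s)=3$ for $s\ge1$.
\end{thm}

\noindent Proof: Here $G=\mathbb Z$. Write the amplitudes leaving the center at time $g$ as $\alpha(g)-p_j(g)$, where $p_1+p_2+p_3=0$. The equation $X=U_zX$ becomes
\begin{equation}\label{eq}
(\alpha+p_j)(g+1)=-e^{2zQ_j}(\alpha-p_j)(g-1),\qquad j=1,2,3 .
\end{equation}
The condition $PX(g)=0$ means that $p_2(g)=0$ and that both sides of \eqref{eq} vanish for $j=1$. Imposing it at $g=-1,0,1$ is equivalent to the following: $\alpha$ and all $p_j$ vanish at $g=0$, hence at all even $g$; $p_3(\pm1)=-p_1(\pm1)=\pm\alpha(\pm1)$; and
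\begin{equation}\label{two}
\alpha(1)=-e^{2zQ_2}\alpha(-1)=-e^{2zQ_3}\alpha(-1).
\end{equation}
For $z=0$, the choice $\alpha(-1)=1$ gives a train silent on $(-2,2)$. Thus $\tau_0\ge4$, and $\mT(s)=4$ for $s<1$ by \eqref{AE} and Theorem \ref{lower}.

Suppose a train $X$ and a companion $Y$ are silent on an interval of length greater than $3$. After a translation, the interval contains $-1,0,1$. The computation above applies to $X+zY$ modulo $z^2$. Since $Q_2\ne Q_3$, the coefficient of $z$ in \eqref{two} shows that $\alpha(-1)=0$ for $X$. Then $X=0$, a contradiction. So $\tau_1\le3$, and parts A and C of Theorem \ref{lower} finish the proof. $\Box$

\section{Control times beyond the threshold $3/2$}\label{star}

In this section $\Omega$ is a star with center $v$ and three edges, whose lengths satisfy
\begin{equation}\label{len}
l_1+l_3<l_2<l_1+2l_3 .
\end{equation}
Dirichlet controls act at the boundary ends of $e_1$ and $e_2$. This is an ST active set, with paths $e_1\cup e_3$ and $e_2$. So $2T_*=2l_2$, while $2L/m=L<2l_2$.

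\begin{thm}\label{profile}
Let $l_1,l_2,l_3$ be rationally independent and satisfy \eqref{len}. For a function $\Theta:[0,\infty)\to\bR$, the following are equivalent.
\begin{enumerate}
\item There is a potential, continuous on each edge and with $0$ not an eigenvalue of $A$, for which $\mT(s)=\Theta(s)$ for all $s\ge0$.
\item $\Theta$ is nonincreasing, $\Theta=2T_*$ on $[0,3/2]$, and $\Theta\ge L$.
\end{enumerate}
The potential can be chosen to vanish on $e_1$ and $e_2$, and to be arbitrarily small in the uniform norm.
\end{thm}

We first show that 1 implies 2. Consider the train whose only pulses at time $0$ are at $v$, with outgoing amplitudes $0,1,-1$ on $e_1,e_2,e_3$. Its incoming amplitudes are $0,-1,1$. The pulse on $e_2$ is at the controlled end at times $\pm l_2$. The pulse on $e_3$ is at $v$ again at times $\pm2l_3$, so it affects no observation for $|t|<2l_3+l_1$. By \eqref{len} the train is silent on $(-l_2,l_2)$. Hence $\tau_0\ge2T_*$, and statement 2 follows from \eqref{AE} and Theorem \ref{lower}.

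The rest of the section proves the converse. We measure $x$ from $v$ on each edge, and put
$$l=l_3,\qquad d=l_2-l_1-l_3\in(0,l).$$

\subsection{Reduction to a convolution}

On $e_3$, let $\phi(x,\om)$ solve $-\phi''+q\phi=\om^2\phi$ with $\phi(0)=0$, $\phi'(0)=1$. The next lemma is a small data form of the reconstruction method of Rundell and Sacks \cite{RS}.

\begin{lemma}\label{inv}
For every sufficiently small real odd $\ka\in C^1[-l,l]$ there is a real $q\in C[0,l]$, with $\max|q|\le C\|\ka\|_{C^1}$, such that
\begin{equation}\label{sine}
\om\phi(l,\om)=\sin\om l+\int_0^l\ka(t)\sin\om t\,dt .
\end{equation}
\end{lemma}

\noindent Proof: We look for $q$ and a continuous function $K$ on $\{|t|\le x\le l\}$, odd in $t$, with
\begin{align*}
K(x,t)&=\frac{\ka(t+l-x)+\ka(t-l+x)}2+\frac12\int_x^lq(y)\int_{t-y+x}^{t+y-x}K(y,u)\,du\,dy,\\
q(x)&=2\ka'(2x-l)-2\int_x^lq(y)K(y,2x-y)\,dy .
\end{align*}
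The right side is a term of size $O(\|\ka\|_{C^1})$ plus a bounded bilinear expression in $(q,K)$. So the contraction principle gives a solution of that size. The first equation says that $K_{xx}-K_{tt}=qK$ in integrated form, and that $K(l,\cdot)=\ka$. Differentiating it along $t=x$ and using the second gives $K(x,\pm x)=\pm\frac12\int_0^xq$. The unique solution of this Goursat problem is the kernel in the representation $\om\phi(x,\om)=\sin\om x+\int_0^xK(x,t)\sin\om t\,dt$; see \cite[Sec.~1.2]{M}. $\Box$

\medskip
Let $\ka\in C^1(\bR)$ be real, odd and bounded, and small in $C^1[-l,l]$. Put the potential of Lemma \ref{inv} on $e_3$, and $q=0$ on $e_1,e_2$. Since $q$ is small, $A>0$. For $0<\rho<d$, set
$$\eta=d-\rho,\qquad h=l_1+l+\rho=l_2-\eta,\qquad\mN(w)=\|\mO w\|_{L^2(-h,h)}.$$

\begin{lemma}\label{red}
\

A) Let $\chi_0\in C_0^\infty(-l,l)$ equal $1$ on $[-\eta,\eta]$. For a packet $w$ of large frequency, the function $f=\chi_0\,\pa w_3(v,\cdot)$ satisfies
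$$\|\ka*f\|_{L^2(-\rho,\rho)}\le C\mN(w),\qquad 1\le C\big(\mN(w)+\|f\|_{L^2}\big).$$

B) For every odd $f\in C_0^\infty(-\eta,\eta)$ there is a solution $w$ with $w_t(x,0)=-f(x)$ on $e_2$ and $\mN(w)\le C\|\ka*f\|_{L^2(-\rho,\rho)}$.
\end{lemma}

\noindent Proof: A) Put $\alpha=w_t(v,\cdot)$, $p_j=\pa w_j(v,\cdot)$ and $o_j=\pa_xw_j(l_j,\cdot)$. For $j=1,2$, d'Alembert's formula gives
\begin{equation}\label{dal}
(p_j+\alpha)(t)=o_j(t-l_j),\qquad(p_j-\alpha)(t)=o_j(t+l_j).
\end{equation}
Taking $j=1$, we see that $\alpha$ and $p_1$ are $O(\mN(w))$ in $L^2$ on $|t|<l+\rho$. Taking $j=2$, we get the same bound for $p_2$, and so for $p_3=-p_1-p_2$, on $\eta<|t|<l+\rho$.

Let $\phi_c$ solve the same equation as $\phi$, with $\phi_c(0)=1$, $\phi_c'(0)=0$. Then $\phi_c(l,\cdot)$ is the Fourier transform of a finite measure $\nu$ on $[-l,l]$ \cite[Sec.~1.2]{M}. On $e_3$, each eigenfunction satisfies $\f_n(0)\phi_c(l,\om_n)+\f_n'(0)\phi(l,\om_n)=0$. By \eqref{sine}, this gives
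$$p_3(t+l)-p_3(t-l)+\int_{-l}^l\ka(u)p_3(t+u)\,du=-2(\nu*\alpha)(t).$$
For $|t|<\rho$, all arguments here lie in $(-l-\rho,l+\rho)$, and $|t\pm l|>\eta$. Put $p_0=p_31_{[-\eta,\eta]}$. Since $\rho+\eta<l$, the contribution of $p_0$ to the left side is $-\ka*p_0$. All other terms are $O(\mN(w))$ in $L^2(-\rho,\rho)$. As $\|f-p_0\|_{L^2}\le C\mN(w)$, the first inequality follows.

For the second, we estimate $\|w_t(0)\|_0$, which equals $1$. On $e_1$, and on the part $x>\eta$ of $e_2$, the velocity at $t=0$ is given by the observations on $(-h,h)$. On the rest of $e_2$ it is given by $\alpha$ and $p_2$ on $(-\eta,\eta)$. On $e_3$, by \eqref{char}, it is given by $\alpha$ and $p_3$ on $(-l,l)$ up to $O(1/\la)$ in $L^2$. Hence $1\le C(\mN(w)+\|f\|_{L^2})+O(1/\la)$.

B) Define $\tilde w$ on the three edges by
$$\tilde w_1=0,\qquad\tilde w_2=-\frac12\int_{t-x}^{t+x}f,\qquad\tilde w_3=\frac1{2\pi}\int\hat f(\om)\phi(x,\om)e^{i\om t}d\om .$$
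This function satisfies the equation and the conditions at $v$, and it is odd in $t$. For $|t|\le h$ it vanishes near the two controlled ends. For $|t|<\rho$, \eqref{sine} gives $\pa_t\tilde w_3(l,t)=-\frac12(\ka*f)(t)$. Let $w$ be the solution with the Cauchy data of $\tilde w$ at $t=0$. For $|t|\le h$, the difference $w-\tilde w$ is generated by the Dirichlet datum $-\tilde w_3(l,\cdot)$ alone. The controlled ends are at distance at least $l+l_1$ from the end of $e_3$. So the observations on $(-h,h)$ depend only on the values of this datum on $(-\rho,\rho)$. The claim follows from the remark after \eqref{vert}. $\Box$

\subsection{Construction of the kernel}

Let $\Theta$ satisfy statement 2 of Theorem \ref{profile}, and write
$$\Theta(s)=2\big(l_1+l+\xi(s)\big),\qquad d/2\le\xi(s)\le d .$$
The kernel will produce two strong echoes, with delays that at most frequencies are close to $\pm d/2$. In rare frequency bands the delays move out to $\pm\xi(\sigma)$. There a window $(-\rho,\rho)$ with $\rho<\xi(\sigma)$ can miss them, and sees only a weak undelayed echo which is $\sigma$ derivatives smoother than the signal.

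Let $\mathcal D=\{s_1,s_2,\dots\}$ be a countable dense subset of $(3/2,\infty)$ containing all discontinuities of $\xi$ in that interval. Choose a sequence $\sigma_j\in\mathcal D$, $j\ge10$, taking every value infinitely often, subject to one rule: $\sigma_j=s_n$ is allowed only if $2^{j|s_n-s_k|}\ge j^4$ for all $k<n$. This is possible because $s_1$ is always allowed, and each $s_n$ is allowed for large $j$. Put
$$\la_j=2^j,\qquad\mu_j=2^{j/4},\qquad\gamma_j=\la_j^{-\sigma_j}j^{-4}.$$
For each $s=s_k\in\mathcal D$ we then have
\begin{equation}\label{rule}
\gamma_j\ge\la_j^{-s}\quad\text{for all large $j$ with }\sigma_j<s .
\end{equation}
Indeed, the rule covers the values $\sigma_j=s_n$ with $n>k$, and only finitely many other values remain.

Fix $\chi\in C_0^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Let $b$ be smooth, with $b(k)=0$ for $k\le2$ and $b(k)=k^{-3/2}(\log k)^{-3}$ for $k\ge3$. Define $\theta$ on $[2,\infty)$, with $\theta(2)=0$, and $\gamma$ by
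$$\theta'(k)=\frac d2+\frac1{\log k}+\sum_j\Big(\xi(\sigma_j)-\frac d2\Big)\chi\Big(\frac{k-\la_j}{\mu_j}\Big),\qquad\gamma(k)=\sum_j\gamma_j\,\chi\Big(\frac{k-\la_j}{4\mu_j}\Big).$$
In each sum the terms have disjoint supports. Let
$$\ka_0(t)=\frac1\pi\int_2^\infty\big(2b(k)\sin\theta(k)+\gamma(k)\big)\sin kt\,dk .$$
Then $\ka_0$ is real, odd, bounded and square integrable, and
\begin{equation}\label{symb}
\hat\ka_0=be^{-i\theta}-be^{i\theta}-i\gamma\quad\text{for }k>2 .
\end{equation}
The term $1/\log k$ bends the phase, as in the Hardy--Littlewood examples of continuous functions with slowly decaying Fourier coefficients. It is what makes the potential continuous.

\begin{lemma}\label{ker}
\

A) $\ka_0\in C^1(\bR)$.

B) Fix $0<r<r'$. Let the functions $f=f_\la$ be bounded in $L^2$ and supported in $[-r,r]$, with $\|\hat f\|_{L^2(|k-\la|>2\la^{1/10})}=O(\la^{-\infty})$. Put $x_\la=\theta'(\la)$. Then there are constants $c_\la$ of modulus one such that, as $\la\to\infty$,
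\begin{equation}\label{strong}
\ka_0*f=b(\la)\big(c_\la f(\cdot-x_\la)-\bar c_\la f(\cdot+x_\la)+o(1)\big)\quad\text{in }L^2(\bR).
\end{equation}
If moreover $|\la-\la_j|\le2\mu_j$, then
\begin{equation}\label{faint}
\ka_0*f=-i\gamma_jf+O(\la^{-\infty})\quad\text{in }L^2(|t|<x_\la-r').
\end{equation}
\end{lemma}

\noindent Proof: A) It suffices to show that the integrals of $k(2b\sin\theta+\gamma)\cos kt$ over $[\la_j,\la_{j+1}]$ have a summable bound independent of $t$. The parts within $8\mu_{j+1}$ of the endpoints contribute $O(2^{-j/2}2^{j/4})$. On the remaining interval, $\gamma=0$ and $|\theta''|\ge c2^{-j}j^{-2}$, while $kb(k)$ is monotone and $O(2^{-j/2}j^{-3})$. Van der Corput's lemma \cite[Ch.~VIII]{St} states that, on an interval,
$$\Big|\int ge^{i\Psi}\Big|\le C(\min|\Psi''|)^{-1/2}\Big(\max|g|+\int|g'|\Big).$$
With $\Psi=\pm\theta\pm kt$, it bounds the remaining contribution by $Cj^{-2}$.

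B) Put $u=(k-\la)/\la^{1/10}$. With an error $O(\la^{-\infty})$, we may insert the factor $\chi(u/2)$ into \eqref{symb}. For $n\ge2$ we have $\theta^{(n)}(k)=O(k^{-(n-1)/4})$. So $\theta(k)-\theta(\la)-x_\la(k-\la)$ and each of its derivatives in $u$ are $O(\la^{-1/20})$ for $|u|\le4$. With $c_\la=e^{i(\la x_\la-\theta(\la))}$, it follows that
$$b(k)e^{\mp i\theta(k)}\chi(u/2)=b(\la)\,c_\la^{\pm1}e^{\mp ikx_\la}g_\la^\pm(u),\qquad g_\la^\pm(u)\to\chi(u/2)\ \text{ in }C_0^\infty .$$
Since $\gamma(k)=o(b(\la))$ for $|u|\le4$, this proves \eqref{strong}.

The convolution kernels of these two multipliers are bounded by $C_n\la^{1/10}(1+\la^{1/10}|t\mp x_\la|)^{-n}$ for every $n$. Their contribution on $|t|<x_\la-r'$ is therefore $O(\la^{-\infty})$. If $|\la-\la_j|\le2\mu_j$ and $\la$ is large, then $\gamma(k)=\gamma_j$ for $|u|\le4$. This proves \eqref{faint}. $\Box$

\subsection{Proof of Theorem \ref{profile}}

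Take $\ka=\ep\ka_0$ with $\ep>0$ small, and the corresponding potential. Fix $s\in\mathcal D$.

\emph{Upper bound.} If $\xi(s)=d$, then $\mT(s)\le\Theta(s)$ by \eqref{AE}. Otherwise let $\xi(s)<\rho<d$, so that $\eta<d/2<\rho$. Choose $\chi_0$ in Lemma \ref{red} with support in $[-d/2,d/2]$. For a packet $w$ of frequency $\la$, the function $f=\chi_0\,\pa w_3(v,\cdot)$ satisfies the hypotheses of Lemma \ref{ker}B with $r=d/2$ and $r'=\rho$.

Since $x_\la>d/2$, the two translates in \eqref{strong} are supported in $t>0$ and $t<0$ respectively. Restrict \eqref{strong} to $(0,\rho)$ and to $(-\rho,0)$. Lemma \ref{red}A and the bound $b(\la)^{-1}\le C\la^s$ give
\begin{equation}\label{outer}
\|f\|_{L^2(|t|>x_\la-\rho)}\le C\la^s\mN(w)+o(1).
\end{equation}
If $x_\la\le\rho$, the left side is $\|f\|_{L^2}$.

Suppose $x_\la>\rho$ and $\la$ is large. By the definition of $\theta'$, there is $j$ with $|\la-\la_j|\le2\mu_j$ and $\xi(\sigma_j)>\rho-1/\log\la>\xi(s)$. Hence $\sigma_j<s$, and $\gamma_j^{-1}\le C\la^s$ by \eqref{rule}. Also $x_\la-\rho<\rho$, because $x_\la\le d+1/\log\la$. So \eqref{faint} and Lemma \ref{red}A give the estimate \eqref{outer} on $|t|<x_\la-\rho$ as well.

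In both cases $\|f\|_{L^2}\le C\la^s\mN(w)+o(1)$. The second inequality of Lemma \ref{red}A now shows that $\mN(w)\ge c\la^{-s}$ for large $\la$. By Lemma \ref{packet}, $\mT(s)\le2(l_1+l+\rho)$. Letting $\rho$ decrease to $\xi(s)$ gives $\mT(s)\le\Theta(s)$.

\emph{Lower bound.} Let $0<\rho<\xi(s)$ and $0<r<r'=\xi(s)-\rho$, so that $r<\eta$. Fix a real even $\psi\in C_0^\infty(-r,r)$ that vanishes near $0$ but not identically. Let $j\to\infty$ through the indices with $\sigma_j=s$, and put $f=\psi(t)\sin\la_jt$. We have $x_{\la_j}-r'>\rho$. Applying \eqref{faint} to $\psi e^{i\la_jt}$ and taking imaginary parts, we find that the solution of Lemma \ref{red}B satisfies
$$\mN(w)\le C\|\ka*f\|_{L^2(-\rho,\rho)}=O(\gamma_j)=o(\la_j^{-s}).$$
Let $y$ equal $f(x)$ on $e_2$ and zero on the other edges. It is smooth and supported inside $e_2$, where $q=0$. So $\|y\|_s\le C\la_j^s$, by differentiation and interpolation. Hence
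$$\|w_t(0)\|_{-s}\ge\|y\|_0^2/\|y\|_s\ge c\la_j^{-s}.$$
Thus \eqref{obs} fails on $(-h,h)$. Letting $\rho$ increase to $\xi(s)$ gives $\mT(s)\ge\Theta(s)$.

We have shown that $\mT=\Theta$ on $\mathcal D$. At every other point $s>3/2$ the function $\Theta$ is continuous, and the monotonicity of $\mT$ gives $\mT(s)=\Theta(s)$. On $[0,3/2]$ both functions equal $2T_*$, by the implication already proved. $\Box$

\end{document}
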